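# Switching Damps Primal-Dual Dynamics: Sharp Settling Times for Large Programs without Strict Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous time primal-dual gradient dynamics converge for strictly convex costs, but on a linear program they can oscillate forever. We show that in large random programs the switching of the multipliers removes almost all of this oscillation. We consider convex programs in $n$ variables whose constraint Jacobian at the optimum is Gaussian and whose Lagrangian has curvature at most $\ell\in[0,1]$. First, the dynamics are written as a lossless system in feedback with nonnegative port signals. Next, these signals are shown to dissipate a definite amount of storage on every long time window. It follows that the worst case time to reach relative accuracy $\varepsilon\ge n^{-1+\gamma}$ is of order $1/\varepsilon+\ell/\varepsilon^2$, up to a power of $\log(1/\varepsilon)$, with constants independent of $n$. For linear programs this is a $1/t$ rate, up to logarithms, for the trajectory itself, with no averaging, augmentation or regularization. Accuracy $o(1/n)$ cannot be guaranteed. The result is applied to a social welfare problem with sampled price updates.

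## 1. Introduction

The primal-dual gradient method of Arrow, Hurwicz and Uzawa [1] is a basic model of price adjustment and distributed resource allocation. Its convergence for strictly convex costs was studied with hybrid systems tools in [2] and with an invariance principle for discontinuous systems in [3]. Kosaraju, Chinde, Pasumarthy, Kelkar and Singh [4] derived it from passivity, using a storage function quadratic in the velocities. They observed that this storage drops discontinuously when a multiplier hits zero. The damping that yields convergence in [2]–[4], however, comes from the curvature of the cost.

Without curvature, convergence fails. Holding and Lestas [5] showed that the limiting motions solve a linear differential equation and can be sustained oscillations. In discrete time, alternating descent-ascent on matrix games converges on average, while its last iterate need not converge [6]. Linear programs are therefore treated by changing the algorithm, for example by nonsmooth penalties [7], by additional passive dynamics [8], or by extrapolation and restarts [9]. On Todd's random linear programs [10], Xiong [11] proved that the restarted method of [9] solves the problem in a number of steps polynomial in the dimension. We know of no result showing that the *unmodified* dynamics approach the solution of such programs.

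### Motivations and main contributions

For a linear program, the velocity storage of [4] is constant within each switching mode, so the drops at switching instants are its only losses. We ask how much these losses achieve by themselves.

The main result, Proposition 3.4, answers this for large random programs. With probability tending to one, the worst case time $\mathcal T_\ell(\varepsilon)$ to reach relative accuracy $\varepsilon$ satisfies

$$c\Big(\frac1\varepsilon+\frac{\ell}{\varepsilon^2}\Big)\le \mathcal T_\ell(\varepsilon)\le C\Big(\frac1\varepsilon+\frac{\ell}{\varepsilon^2}\Big)\log^{108}\frac1\varepsilon$$

for all small $\varepsilon\ge n^{-1+\gamma}$. The bound is uniform over initial states and over all nonlinear convex terms of curvature at most $\ell$. Both may be chosen with knowledge of the random data. For linear programs, the classical oscillations survive only at relative amplitude $n^{-1+o(1)}$. Above that scale, making the cost strongly convex can slow the method down.

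Several tools are borrowed. Deducing decay from observability of the undamped system is a classical idea [12]. Restricted isometry of a reachability map appears in work on recurrent networks [13]. Our entropy estimate follows the use of Maurey's method in [14], our comparison of orthogonal and Gaussian matrices is of the kind in [15], and our lower bound uses Šidák's inequality as in [16]. The main new step is Proposition 3.3, which turns such linear estimates into dissipation for the switched system. All proofs for Section 3 are in the Appendix.

## 2. Preliminaries

### Primal-dual dynamics

Let $f,g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ be convex and $C^1$, and consider

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,p. \tag{1}$$

With $\mathcal L=f+\mu^\top g$ and $z=(x,\mu)$, $\mu\ge0$, the dynamics are

$$\dot x=-\nabla_x\mathcal L(x,\mu),\qquad 
\dot\mu_i=\begin{cases}g_i(x),&\mu_i>0,\\ \max\{0,g_i(x)\},&\mu_i=0.\end{cases}\tag{2}$$

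This is the flow of a maximal monotone operator. By [17, Theorem 3.1], each initial state has a unique Lipschitz solution, its right derivative is given by (2), and the velocity storage $\frac12|\dot z|^2$ is nonincreasing.

### The random model

Fix $\kappa\ge2$ and $\gamma\in(0,1)$, and let $1+1/\kappa\le p/n\le\kappa$. The constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. We take $n$ large, and "with high probability" means with probability tending to one as $n\to\infty$.

Let $A\in\mathbb R^{p\times n}$ have independent $N(0,1/n)$ entries. Independently of $A$, draw i.i.d. *margins* $\delta_1,\dots,\delta_p>0$ from a fixed law with

$$s/\kappa\le\mathbb P(\delta_i\le s)\le\kappa s\quad(0<s\le1),\qquad \mathbb E\delta_i^2\le\kappa .$$

Put $B=\{1,\dots,n\}$, $N=\{n+1,\dots,p\}$, $\mu^*=(\delta_B,0)$ and $s^*=(0,\delta_N)$. A margin is thus the optimal multiplier of an active constraint or the slack of an inactive one. Since (2) commutes with translations of $x$, we place the optimum at $x^*=0$.

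For $0\le\ell\le1$, let $\mathcal P_\ell$ be the class of programs (1) such that

$$g(0)=-s^*,\qquad Dg(0)=A,\qquad \nabla f(0)=-A^\top\mu^*,$$

and $\nabla_x\mathcal L(\cdot,\mu)$ is $\ell$-Lipschitz whenever $\mu\ge0$ and $|\mu-\mu^*|\le\kappa\sqrt n$. Each has the KKT point $z^*=(0,\mu^*)$. Up to a constant in $f$, the only member of $\mathcal P_0$ is

$$\text{minimize } -\mu^{*\top}Ax\quad\text{subject to } Ax\le s^*. \tag{3}$$

For half-normal margins, (3) is the dual form of the nondegenerate version of Todd's model [10], [11].

Initial states range over $\mathcal Z=\{z:\mu\ge0,\ |z-z^*|\le\kappa\sqrt n\}$. The *settling time* $\mathcal T_\ell(\varepsilon)\in[0,\infty]$ is the least time after which $|z(t)-z^*|\le\varepsilon\sqrt n$ for every program in $\mathcal P_\ell$ and every $z(0)\in\mathcal Z$. Since $|z^*|$ is of order $\sqrt n$, the number $\varepsilon$ is a relative accuracy. Since $\|A\|$ is of order one, no dimension factor is hidden in the time scale.

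### Cited estimates

**(F1)** With high probability, $\|A\|\le C$ and the singular values $\sigma_1,\dots,\sigma_n$ of $A_B$ lie in $[0,3]$ [20]. Moreover, their empirical distribution function is uniformly within $n^{-1+\gamma/4}$ of that of the density $\pi^{-1}\sqrt{4-\omega^2}$ on $[0,2]$. This follows from the rigidity estimate [18, Theorem 1.1 and (1.13)].

**(F2)** Let $\xi$ be a standard Gaussian vector. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$, operator norms at most $d_{op}$, and covering numbers $\mathcal N(\mathcal A,s)$ in operator norm. For $q\ge1$, put $\Delta=\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,s)}\,ds+\sqrt q\,d_{op}$. Then

$$\Big\|\sup_{M\in\mathcal A}\big||M\xi|^2-\|M\|_F^2\big|\Big\|_{L^q}\le C\Delta(\Delta+d_F).$$

This is [19, Theorem 3.1 and (2.1)] in moment form.

**(F3)** Let $M$ consist of $k$ fixed rows of an $n\times n$ Haar orthogonal matrix, or of $k$ rows with independent $N(0,1/n)$ entries. On a fixed subspace of dimension at most $ck$, we have $\frac{k}{2n}|v|^2\le|Mv|^2\le\frac{2k}{n}|v|^2$ with probability at least $1-2e^{-ck}$. This is the Johnson–Lindenstrauss estimate combined with a net argument [20].

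**(F4)** For a centred Gaussian vector $G$, we have $\mathbb P(|G_i|\le s_i\ \forall i)\ge\prod_i\mathbb P(|G_i|\le s_i)$ [21].

## 3. Passivity based analysis of the switching losses

An oscillation of amplitude $a$ per coordinate should reach a fraction of about $a$ of the switching surfaces and lose about $a^2$ at each. This suggests $\frac{d}{dt}a^2\approx-a^3$, and hence $a\approx1/t$. The argument is only heuristic. The trajectory depends on $A$, so it might avoid those surfaces, or be redirected by constraints whose margins are too small to absorb any storage. This section rules out both possibilities.

### 3.1 The port formulation

Write (2) as

$$\dot x=-A^\top(\mu-\mu^*)-d,\qquad \dot\mu=Ax-s^*+\rho+r .$$

Here $d=\nabla_x\mathcal L(x,\mu)-A^\top(\mu-\mu^*)$ and $\rho=g(x)-Ax+s^*\ge0$ are the nonlinear remainders. The vector $r\ge0$, with $\mu^\top r=0$, is the reaction of the projection.

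Take a singular value decomposition $A_B=U\Sigma W^\top$ and put $\Gamma=A_NW$. We may assume that $U,\Sigma,\Gamma,\delta$ are independent, that $U$ is Haar orthogonal, and that $\Gamma$ has independent $N(0,1/n)$ entries. Define

$$\zeta=U^\top(\mu_B-\delta_B)+\mathrm iW^\top x,\qquad F=[\,U^\top,\ -\mathrm i\Gamma^\top],\qquad u=(\rho_B+r_B,\ \mu_N).$$

The storage function is $V=\frac12|z-z^*|^2=\frac12(|\zeta|^2+|\mu_N|^2)$.

**Proposition 3.1.** *For every program in $\mathcal P_\ell$ and $z(0)\in\mathcal Z$, the function $V$ is nonincreasing and $|\rho|\le|x|$. Almost everywhere,*

$$\dot\zeta=-\mathrm i\Sigma\zeta+Fu-\mathrm iW^\top d,\qquad y:=\operatorname{Re}(F^*\zeta)=(\mu_B-\delta_B,\,-A_Nx),\tag{4}$$

$$u\ge0,\qquad y_i\ge-\delta_i\ \ (i\in B),\qquad y_i\ge-\delta_i-\dot u_i\ \ (i\in N).\tag{5}$$

*The loss $D=V(0)-V(T)$ satisfies*

$$\int_0^T\delta^\top u\,dt\le D,\qquad \int_0^T|d|^2dt\le2\ell D.\tag{6}$$

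For $d=0$, system (4) is lossless from $u$ to $y$. By (6), port $i$ absorbs storage at rate at least $\delta_iu_i$.

### 3.2 The random ports

For integrable $\phi:\mathbb R\to\mathbb R^p$, define the reachability map and three norms:

$$\mathcal R\phi=\int e^{\mathrm it\Sigma}F\phi(t)\,dt,\qquad \|\phi\|_1=\sum_i\int|\phi_i|,$$

$$[\phi]^2=\sum_{i}\sum_{j\in\mathbb Z}\Big(\int_j^{j+1}|\phi_i|\Big)^2,\qquad [\phi]_*^2=\sum_i\sum_{j\in\mathbb Z}\operatorname*{ess\,sup}_{[j,j+1]}|\phi_i|^2 .$$

Then $[\phi]\le\|\phi\|_{L^2}\le[\phi]_*$ and $|\int\phi^\top u|\le[\phi]_*[u]$.

Call $T$ *admissible* if it is a power of two with $T_0\le T\le n^{1-\gamma/2}$, where $T_0$ is a large constant depending on $\kappa$. Let $L=\log^3T$, and let $\tau$ be the power of two with $L^8\le T/\tau<2L^8$. Put

$$\theta=L^3/\tau,\qquad S=\{i:\delta_i\le\theta\},\qquad \|\phi\|_T=[\phi]+\frac{L}{\sqrt n}\|\phi\|_1 .$$

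For disjoint intervals $I$ with integer endpoints, Minkowski's inequality gives

$$\sum_I\|\phi1_I\|_T^2\le\|\phi\|_T^2.\tag{7}$$

**Proposition 3.2.** *With high probability, the following hold for all admissible $T$.*

*(i) If $\phi$ is supported in $[0,T]$, then $|\mathcal R\phi|\le C\|\phi\|_T$. If also $\phi\ge0$, then $[\phi]\le C\big(|\mathcal R\phi|+L\|\phi\|_1/\sqrt n\big)$.*

*(ii) For each $\zeta\in\mathbb C^n$ there is a Lipschitz $\phi\ge0$, vanishing outside $S\times(0,\tau)$, with*

$$[\phi]_*+[\dot\phi]_*+\|\phi\|_1/\sqrt n\le1,\qquad \operatorname{Re}\langle\mathcal R\phi,\zeta\rangle\le-c|\zeta|/L^2 .$$

*(iii) At most $Cn/(L^3T)$ margins are below $1/(L^3T)$.*

Part (i) says that sparse nonnegative inputs cannot cancel one another. Part (ii) says that every free oscillation pushes against the constraints with small margins.

### 3.3 Dissipation over a time window

**Proposition 3.3.** *Suppose that (F1) and the conclusions of Proposition 3.2 hold. Let $T$ be admissible, and consider any program in $\mathcal P_\ell$ and any $z(0)\in\mathcal Z$. If $E=|z(0)-z^*|\ge L^{14}\sqrt n/T$, then*

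$$V(0)-V(T)\ge\min\Big\{\frac{E\sqrt n}{L^4T},\ \frac{E^2}{\ell L^8T}\Big\},\tag{8}$$

*where the second term is $+\infty$ for $\ell=0$.*

The proof shows that a small loss forces $u$ to be sparse, which bounds its total size on $[0,T]$. The motion is then almost free on some subinterval, and this contradicts (5).

### 3.4 The overall settling time

**Proposition 3.4.** *There is $\varepsilon_0\in(0,1/2)$, depending only on $\kappa$, such that with high probability, simultaneously for all $\ell\in[0,1]$ and $\varepsilon\in[n^{-1+\gamma},\varepsilon_0]$,*

$$c\Big(\frac1\varepsilon+\frac{\ell}{\varepsilon^2}\Big)\le \mathcal T_\ell(\varepsilon)\le C\Big(\frac1\varepsilon+\frac{\ell}{\varepsilon^2}\Big)\log^{108}\frac1\varepsilon .\tag{9}$$

*If instead $\varepsilon=o(1/n)$, then $\mathcal T_0(\varepsilon)=\infty$ with high probability.*

In particular, with high probability every trajectory of the linear program (3) starting in $\mathcal Z$ obeys

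$$\frac{|z(t)-z^*|}{\sqrt n}\le \frac{C\log^{108}t}{t}+n^{-1+\gamma},\qquad t\ge2 .$$

**Remark 1.** For $\ell\ge C\varepsilon$, the lower bound $c\ell/\varepsilon^2$ is attained by adding $\frac\ell2|x-x^*|^2$ to the cost of (3). Thus for fixed $\ell>0$ and small $\varepsilon\ge n^{-1+\gamma}$, regularization increases the worst case settling time, even when it is centred at the exact solution.

## 4. Social welfare formulation with sampled prices

Regard (3) as a stylized welfare problem in which $n$ loads with linear benefits share $p$ capacity limits. Each load follows its marginal benefit net of the prices $\mu$, and a coordinator moves each price with the excess demand. If all updates are simultaneous, with sampling period $h$, then

$$x^{k+1}=x^k-h\nabla_x\mathcal L(x^k,\mu^k),\qquad \mu^{k+1}=\max\{0,\mu^k+hg(x^k)\}.\tag{10}$$

Without the projection, this iteration amplifies every oscillation. With it, the switching losses prevail.

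**Proposition 4.1.** *Let $\Theta\ge1/\varepsilon$ denote the upper bound in (9) for $\ell=0$. With high probability, for all $\varepsilon\in[n^{-1+\gamma},\varepsilon_0]$, $0<h\le c/\Theta$ and $z^0\in\mathcal Z$, the iterates (10) for the program (3) satisfy*

$$|z^k-z^*|\le4\varepsilon\sqrt n\qquad\text{for all }k\ge C\,\Theta\log(1/\varepsilon)/h .$$

*Proof.* Put $w=z-z^*$ and $J=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}$. Let $\Psi(w)=s^{*\top}\mu$ for $\mu\ge0$ and $\Psi=+\infty$ otherwise, so that $\Psi$ is convex and $\Psi\ge\Psi(0)=0$. The flow and the iteration are

$$\dot w=Jw-m,\qquad v_k:=(w_{k+1}-w_k)/h=Jw_k-m_{k+1},$$

with $m\in\partial\Psi(w)$ and $m_{k+1}\in\partial\Psi(w_{k+1})$.

Start both at $w_0$, where $|w_0|\le E$ and $2\varepsilon\sqrt n\le E\le\kappa\sqrt n$. Let $k_0=\lceil\Theta/h\rceil$. The proximal map of $h\Psi$ is nonexpansive and fixes $0$, and $J$ is skew. Hence $|w_{k+1}|^2\le(1+Ch^2)|w_k|^2$, which gives $|w_k|\le2E$ for $k\le k_0$. Convexity gives

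$$2\tfrac{d}{dt}\Psi(w)\le|Jw|^2-|\dot w|^2,\qquad 2\Psi(w_{k+1})-2\Psi(w_k)\le h\big(|Jw_k|^2-|v_k|^2\big).\tag{11}$$

With high probability $|\delta|\le C\sqrt n$, so $\Psi(w_0)\le C\sqrt nE\le C\Theta E^2$. Therefore

$$\int_0^{k_0h}|\dot w|^2dt+h\sum_{k<k_0}|v_k|^2\le C\Theta E^2 .$$

Let $\bar w$ be the piecewise linear interpolant of the iterates. On step $k$, skewness of $J$ and monotonicity of $\partial\Psi$ give

$$\tfrac12\tfrac{d}{dt}|\bar w-w|^2\le h|v_k|\big(\|J\||\bar w-w|+|m_{k+1}|+|m|\big)\le Ch\big(|v_k|^2+|\dot w|^2+E^2\big).$$

Thus $|w_{k_0}-w(k_0h)|^2\le Ch\Theta E^2\le(E/8)^2$ for small $c$. By Proposition 3.4, $|w_{k_0}|\le\varepsilon\sqrt n+E/8\le5E/8$. After $j$ such blocks, $|w|\le\max\{(5/8)^j\kappa,2\varepsilon\}\sqrt n$, and within a block this bound at most doubles. ∎

**Remark 2.** For (3), inequality (6) provides $t_0\in[t-2,t-1]$ with $\Psi(w(t_0))\le V(t-2)$. Integrating (11) over $[t_0,t]$ and using that the speed is nonincreasing gives $|\dot z(t)|^2\le CV(t-2)$. The jumps observed in [4] therefore drive the velocity storage per variable down like $t^{-2}$, up to logarithms, until it reaches order $n^{-2+2\gamma}$.

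## 5. Conclusions

In large random programs, the projection on the multipliers is by itself an effective damper. We have determined the resulting settling time up to logarithmic factors, and the size of the remaining oscillation up to a factor $n^{o(1)}$. The results are asymptotic, and the exponent of the logarithm has not been optimized. They assume unit time constants, a Gaussian Jacobian and exactly $n$ active constraints. Sparse networks, such as the building models of [4], are not covered.

## Appendix

### A. Proof of Proposition 3.1

Equation (4) follows by differentiating $\zeta$. In (5), the bound on $B$ is $\mu_i\ge0$. On $N$ we have $\dot u_i=-y_i-\delta_i+\rho_i+r_i\ge-y_i-\delta_i$.

Define

$$H(x,\mu)=f(x)-f(0)-x^\top\nabla f(0)+\mu^\top\rho(x).$$

This function is convex in $x$, vanishes with its gradient at $x=0$, and satisfies $\nabla_xH=d$ and $H\ge\mu^\top\rho$. Using $\mu^\top r=0$ and $\mu^{*\top}s^*=0$, we get

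$$\dot V=-\delta^\top u-x^\top d+\mu^\top\rho\le-\delta^\top u-(x^\top d-H).$$

Convexity gives $x^\top d\ge H$. So $V$ is nonincreasing and the trajectory stays in $\mathcal Z$. There $\nabla_xH$ is $\ell$-Lipschitz in $x$, and the standard inequality for smooth convex functions gives $|d|^2\le2\ell(x^\top d-H)$. This proves (6).

Finally, if $\rho\ne0$, take $\mu'=\mu^*+\kappa\sqrt n\,\rho/|\rho|$. Then

$$\kappa\sqrt n|\rho|\le H(x,\mu')\le\tfrac\ell2|x|^2\le\kappa\sqrt n|x|.\qquad∎$$

### B. Proof of Proposition 3.2

Binomial concentration gives (iii). It also shows that $|S\cap B|$ and $|S\cap N|$ lie between $c\theta n$ and $C\theta n$. We condition on margins with these properties and on a $\Sigma$ satisfying (F1). Each remaining estimate fails with probability $O(1/n)$ for a given $T$, and there are $O(\log n)$ admissible values of $T$.

**Step 1: the mean of $|\mathcal R\phi|^2$.** Let $\hat\phi(\omega)=\int e^{\mathrm i\omega t}\phi(t)\,dt$. Then $(\mathcal R\phi)_k=\sum_iF_{ki}\hat\phi_i(\sigma_k)$, so

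$$\mathbb E|\mathcal R\phi|^2=\|\phi\|_\Sigma^2:=\frac1n\sum_k|\hat\phi(\sigma_k)|^2 .$$

We claim that for $\phi$ supported in $[0,T]$,

$$\|\phi\|_\Sigma\le C[\phi],\qquad\text{and}\qquad \|\phi\|_\Sigma\ge c[\phi]\ \text{ if }\phi\ge0.\tag{12}$$

The integral $\int|\hat\phi|^2e^{-\omega^2/2}d\omega$ is a constant multiple of $\iint\phi(t)^\top\phi(s)e^{-(t-s)^2/2}\,ds\,dt$. Hence $\int_{-3}^3|\hat\phi|^2\le C[\phi]^2$. If $\phi\ge0$, then

$$\int_{-1}^1(1-|\omega|)|\hat\phi|^2d\omega=\iint\phi(t)^\top\phi(s)\,\frac{2-2\cos(t-s)}{(t-s)^2}\,ds\,dt\ge c[\phi]^2 .$$

Since $|\hat\phi|$ is even, (12) holds with the limiting density in place of the empirical distribution. By (F1) and integration by parts, the error in $\|\phi\|_\Sigma^2$ is at most

$$2n^{-1+\gamma/4}\int_0^3|\hat\phi||\hat\phi'|\,d\omega\le Cn^{-1+\gamma/4}T[\phi]^2=o([\phi]^2).$$

This proves (12).

**Step 2: entropy.** Let $R=\sqrt n/L$. Consider the arrays

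$$\mathcal B=\Big\{b\in\mathbb R^{p\times T}:\ \sum b_{ij}^2\le1,\ \sum|b_{ij}|\le R\Big\},\qquad \|b\|_X=\sup_\omega\Big|\sum_{j=0}^{T-1}e^{\mathrm i\omega j}b_{\cdot j}\Big| .$$

We have $\|b\|_X\le\sqrt T$ on $\mathcal B$. A volume comparison gives $\log\mathcal N(\mathcal B,s)\le pT\log(3\sqrt T/s)$ for $s\le\sqrt T$.

Each $b\in\mathcal B$ is the mean of a random array with values in $\{0,\pm Re_{ij}\}$. Let $\bar b$ be the average of $m$ independent copies. By Bernstein's inequality for trigonometric polynomials, the supremum in $\|\cdot\|_X$ is at most twice the maximum over $\lceil2\pi T\rceil$ equally spaced frequencies. At each frequency, the norm of the error has mean at most $R/\sqrt m$ and subgaussian deviations of that order, by bounded differences. Hence

$$\mathbb E\|b-\bar b\|_X\le CR\sqrt{(\log T)/m}.$$

For $1/T\le s\le\sqrt T$, take $m=\lceil CR^2s^{-2}\log T\rceil$, and note that $R^2s^{-2}\ge1$. There are at most $\binom{2pT+m}{m}$ values of $\bar b$, and $pT/m\le CT^2L^2$. Therefore $\sqrt{\log\mathcal N(\mathcal B,s)}\le CRs^{-1}\log T$. Using the volume bound for $s<1/T$, we obtain

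$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal B,s)}\,ds\le C\sqrt{\frac{n\log T}{T}}+CR\log^2T\le\frac{C\sqrt n}{\log T}.\tag{13}$$

Let $\mathcal K_0$ be the set of $\phi$ supported in $[0,T]$ with $\|\phi\|_T\le1$. Give it the distance $\sup_{0\le\omega\le3}|\hat\phi-\hat\psi|$. Taylor expansion on each unit interval yields

$$\hat\phi(\omega)=\sum_{k\ge0}\frac{(\mathrm i\omega)^k}{k!}\sum_je^{\mathrm i\omega j}b^{(k)}_{\cdot j},\qquad b^{(k)}_{ij}=\int_j^{j+1}(t-j)^k\phi_i(t)\,dt,$$

with $b^{(k)}\in\mathcal B$. Approximating each $b^{(k)}$ within $2^ks$ approximates $\hat\phi$ within $e^6s$. Thus

$$\sqrt{\log\mathcal N(\mathcal K_0,2e^6s)}\le\sum_k\sqrt{\log\mathcal N(\mathcal B,2^ks)},$$

and (13) holds for $\mathcal K_0$ as well.

Let $\chi(t)=\max\{0,1-|2t/\tau-1|\}$. Form $\mathcal K$ by adding to $\mathcal K_0$ the signal $\chi1_S/[\chi1_S]$ and its restrictions to $B$ and to $N$. This increases the entropy integral by at most $C\sqrt T$, so (13) still holds. The set $\mathcal K$ is closed under restriction to $B$ or to $N$, and $[\phi]\le1$ on $\mathcal K$.

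**Step 3: concentration.** Put $Z_\phi(U,\Gamma)=|\mathcal R\phi|^2-\|\phi\|_\Sigma^2$. First replace $U$ by an independent matrix $G$ with independent $N(0,1/n)$ entries. Then $\mathcal R\phi=M_\phi\xi$, where $\xi$ collects the normalized entries of $G$ and $\Gamma$. The matrix $M_\phi$ is linear in $\phi$, and

$$\|M_\phi\|_F=\|\phi\|_\Sigma\le C,\qquad \|M_\phi\|\le n^{-1/2}\sup_{[0,3]}|\hat\phi|\le\sqrt{T/n}.$$

With $q=\log n$, (F2) and Step 2 give

$$\Big\|\sup_{\mathcal K}|Z_\phi(G,\Gamma)|\Big\|_{L^q}\le C/\log T .$$

To return to $U$, realize $G=PU$, where $P=(GG^\top)^{1/2}$ is independent of $U$. By rotation invariance, for unit vectors $v$,

$$\mathbb EP=\beta I,\qquad \mathbb E[Pvv^\top P]=\alpha vv^\top+(1-\alpha)I/n .$$

Here $\beta\to8/(3\pi)$, and $\alpha+(1-\alpha)/n=\mathbb E(v^\top Pv)^2\ge\beta^2$. So $\alpha,\beta\ge1/2$ for large $n$.

Write $Z_\phi=Z^B+Z^{BN}+Z^N$, where $Z^B=Z_{(\phi_B,0)}$, $Z^N=Z_{(0,\phi_N)}$, and $Z^{BN}$ is bilinear in $(U,\Gamma)$. Then

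$$\mathbb E_PZ_\phi(PU,\Gamma)=\alpha Z^B+\beta Z^{BN}+Z^N .$$

Applying this to $\phi$ and to its two restrictions gives

$$\sup_{\mathcal K}|Z_\phi(U,\Gamma)|\le9\,\mathbb E_P\sup_{\mathcal K}|Z_\phi(PU,\Gamma)| .$$

By the inequalities of Jensen and Markov, $\sup_{\mathcal K}|Z_\phi(U,\Gamma)|\le C/\log T$ with probability at least $1-1/n$. By homogeneity,

$$\big||\mathcal R\phi|^2-\|\phi\|_\Sigma^2\big|\le \frac{C}{\log T}\|\phi\|_T^2$$

for all $\phi$ supported in $[0,T]$. Together with (12), this proves (i) for large $T_0$. The added signal gives

$$|\mathcal R(\chi1_S)|\le C\sqrt{|S|\tau}\le CL^{3/2}\sqrt n.\tag{14}$$

**Step 4: observability from $S$.** Let $|\zeta|=1$. Let $o(t)$ be the free output $\operatorname{Re}(F^*e^{-\mathrm it\Sigma}\zeta)$ with its components outside $S$ set to zero. Put $\eta=Q/\tau$, where $Q$ is a large multiple of $4$ to be chosen.

By (F1), each index set $\{k:(j-1)\eta\le\sigma_k\le(j+2)\eta\}$ has at most $Cn\eta=CQ\theta n/L^3$ elements. For large $T_0$, (F3) and a union bound over $j$ show that

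$$c\theta|v|^2\le|U_{S\cap B}v|^2\le C\theta|v|^2,\qquad c\theta|v|^2\le|\Gamma_{S\cap N}v|^2\le C\theta|v|^2$$

for every complex $v$ supported on one of these sets. The subscripts select rows, and $c,C$ do not depend on $Q$.

Let $\psi(t)=\sin(\eta t)/(\eta t)$, whose Fourier transform is supported in $[-\eta,\eta]$. At each frequency, the Fourier transforms of $\psi(t-t_0)\operatorname{Re}(e^{-\mathrm it\Sigma}\zeta)$ and $\psi(t-t_0)\operatorname{Im}(e^{-\mathrm it\Sigma}\zeta)$ are supported on one of the index sets. Plancherel's theorem gives, for every $t_0$,

$$c\theta/\eta\le\int\psi(t-t_0)^2|o(t)|^2dt\le C\theta/\eta .$$

The upper bound shows that $\int_I|o|^2\le C\theta/\eta$ on every interval $I$ of length $1/\eta$. For $t_0=\tau/2$, the region $|t-t_0|>\tau/4$ therefore contributes at most $C\theta/(Q\eta)$. Fix $Q$ so that this is less than half the lower bound. Since $\theta\tau=L^3$, we get

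$$\int\chi|o|^2dt\ge cL^3,\qquad \int_0^\tau\big(|o|^2+|\dot o|^2+|\ddot o|^2\big)dt\le CL^3.\tag{15}$$

For the derivatives we used that $\dot o$ and $\ddot o$ are the outputs of the states $-\mathrm i\Sigma\zeta$ and $-\Sigma^2\zeta$.

**Step 5: the test signal.** For $\phi$ supported on $S$ we have $\int\phi^\top o\,dt=\operatorname{Re}\langle\mathcal R\phi,\zeta\rangle$. Taking $\phi=\chi o$ and using (i) and (15),

$$cL^3\le C\big(L^{3/2}+L\|\chi o\|_1/\sqrt n\big).$$

Hence $\|\chi o\|_1\ge cL^2\sqrt n$. By (14), the signed integral satisfies $|\sum_i\int\chi o_i|\le CL^{3/2}\sqrt n$. So the negative part $o^-=\max\{-o,0\}$ satisfies $\|\chi o^-\|_1\ge cL^2\sqrt n$. Since $|S|\tau\le CL^3n$, the Cauchy–Schwarz inequality gives

$$\operatorname{Re}\langle\mathcal R(\chi o^-),\zeta\rangle=-\int\chi|o^-|^2dt\le-cL .$$

It also gives $\|\chi o^-\|_1\le CL^3\sqrt n$, by (15). Finally, (15) and the Sobolev inequality on unit intervals bound $[\chi o^-]_*$ and $[\frac{d}{dt}(\chi o^-)]_*$ by $CL^{3/2}$. Thus $\phi=\chi o^-/(CL^3)$ proves (ii). ∎

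### C. Proof of Proposition 3.3

Suppose that $D=V(0)-V(T)$ is smaller than both terms in (8). Then $D\le E^2/L^{18}$. For large $T_0$, this and (6) give

$$0.9E\le|z(t)-z^*|\le E\ \ \text{on }[0,T],\qquad \int_0^T|d|\,dt\le 2E/L^4.\tag{16}$$

**Step 1: the total input is bounded.** Restrict $u$ to $[0,T]$, where it is bounded. Split the ports according to whether $\delta_i$ is below $1/(L^3T)$. Use Proposition 3.2(iii) and Cauchy–Schwarz on the first group, and (6) on the second. This gives

$$\frac{L}{\sqrt n}\|u\|_1\le\frac{L}{\sqrt n}\Big(C\sqrt{n/L^3}\,[u]+L^3TD\Big)\le CL^{-1/2}[u]+E .$$

Variation of constants in (4) gives $|\mathcal Ru|\le|\zeta(0)|+|\zeta(T)|+\int|d|\le3E$. Since $u\ge0$, Proposition 3.2(i) yields

$$[u]\le C\big(4E+CL^{-1/2}[u]\big).$$

For large $T_0$ the last term can be absorbed. Hence $\|u\|_T\le CE$.

**Step 2: a quiet subinterval.** Divide $[0,T]$ into $T/\tau\ge L^8$ intervals of length $\tau$, and apply (7). On one of them the restriction of $u$ satisfies

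$$\|u\|_T\le CE/L^4.\tag{17}$$

Shift time so that this interval is $[0,\tau]$, and let $u$ denote that restriction from now on.

For $i\in N$ we have $\dot\mu_i\le|(Ax)_i|+\rho_i$. So for $0<s\le1$,

$$\mu_i(\tau)\le\frac1s\int_{\tau-1}^\tau\mu_i\,dt+\int_{\tau-s}^\tau\big(|(Ax)_i|+\rho_i\big)dt .$$

Thus $|\mu_N(\tau)|\le[u]/s+CsE$, which is at most $CE/L^2$ for $s=L^{-2}$. By (16), $|\zeta(\tau)|\ge0.8E$. Consequently

$$|\zeta(0)|\ge|\zeta(\tau)|-|\mathcal Ru|-\int_0^\tau|d|\,dt\ge E/2 .$$

**Step 3: testing the constraints.** Take $\phi$ from Proposition 3.2(ii) for the state $\zeta(0)$. It satisfies $\|\phi\|_T\le L$. Multiply (5) by $\phi$ and integrate by parts on $N$. Since $\theta\sqrt n\le2L^{11}\sqrt n/T\le2E/L^3$,

$$\int_0^\tau\phi^\top y\,dt\ge-\theta\|\phi\|_1-[\dot\phi]_*[u]\ge-CE/L^3.\tag{18}$$

On the other hand, variation of constants gives

$$\int_0^\tau\phi^\top y\,dt=\operatorname{Re}\langle\mathcal R\phi,\zeta(0)\rangle+I_u+I_d,$$

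where

$$I_u=\operatorname{Re}\iint_{0<s<t<\tau}\big\langle e^{\mathrm it\Sigma}F\phi(t),\,e^{\mathrm is\Sigma}Fu(s)\big\rangle\,ds\,dt$$

and

$$|I_d|\le\int_0^\tau|\mathcal R(\phi1_{[s,\tau]})|\,|d(s)|\,ds\le CE/L^3 .$$

To bound $I_u$, we use the dyadic decomposition of the Rademacher–Menshov argument. The triangle $\{s<t\}$ consists of unit triangles along the diagonal and $\log_2\tau$ levels of squares $I'\times I''$. At each level, $I'$ and $I''$ are the two halves of a dyadic interval. By Proposition 3.2(i) and (7), one level contributes at most

$$\sum|\mathcal R(\phi1_{I''})|\,|\mathcal R(u1_{I'})|\le C\|\phi\|_T\|u\|_T .$$

Since $\|F\|\le C$, the unit triangles contribute at most

$$\sum_j\int_j^{j+1}|F\phi(t)|\,|\mathcal R(u1_{[j,t]})|\,dt\le C\|\phi\|_{L^2}\|u\|_T .$$

By (17) and $\log T=L^{1/3}$, we get $|I_u|\le CEL^{-8/3}$. Therefore

$$\int_0^\tau\phi^\top y\,dt\le-cE/L^2+CEL^{-8/3}.$$

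For large $T_0$, this contradicts (18). ∎

### D. Proof of Proposition 3.4

**Upper bound.** Let $a\in[n^{-1+\gamma},\kappa]$ and $\Lambda=\log(2+1/a)$. Let $T\ge T_0$ be the least power of two with $L^{14}\le aT$. Then $L\le C\Lambda^3$ and $T\le C\Lambda^{42}/a$, so $T$ is admissible for large $n$.

We have $V(0)-V(T)\le E\,(E-|z(T)-z^*|)$. By Proposition 3.3, as long as $|z-z^*|/\sqrt n\ge a$, each interval of length $T$ reduces this quantity by at least

$$\min\Big\{\frac1{L^4T},\frac{a}{\ell L^8T}\Big\}.$$

It therefore falls from at most $2a$ to at most $a$ within time

$$T\big(1+aL^4T+\ell L^8T\big)\le C\big(\Lambda^{96}/a+\ell\Lambda^{108}/a^2\big),$$

and it never increases. Summing over $a=2^j\varepsilon\le\kappa$ proves the upper bound.

**Lower bound.** Let $a\in[16\varepsilon,32\varepsilon)$ be an integer power of two. Put $m=\lceil C_1an\rceil$, where $C_1$ is a large constant, and take $\varepsilon_0$ small enough that $m\le n/2$. Let $\Sigma_m$ contain the $m$ smallest singular values, and let $U_m,W_m,\Gamma_m$ be the corresponding columns. By (F1), $\|\Sigma_m\|\le Ca$. By (F3), with high probability all rows of $U_m$ and $\Gamma_m$ have norm at most $2\sqrt{m/n}$, for all the $O(\log n)$ values of $a$.

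Let $b(s)=-\log\mathbb P(|\xi|\le s)$ for a standard normal $\xi$. The function $b$ is decreasing, and $b,b^2$ are integrable on $(0,\infty)$. Since $\mathbb P(\delta_i\le s)\le\kappa s$, the first two moments of $b(\delta_i/a)$ are at most $Ca$. By Chebyshev's inequality and a union bound, with high probability

$$\sum_ib(\delta_i/a)\le C_2an\quad\text{for all these }a,$$

where $C_2$ does not depend on $C_1$.

We claim that for any $v_1,\dots,v_p\in\mathbb R^m$ of norm at most $2\sqrt{m/n}$, there is $\nu\in\mathbb R^m$ with

$$|\nu|=a\sqrt n/4,\qquad |v_i^\top\nu|\le\delta_i\ \ \text{for all }i.\tag{19}$$

Indeed, let $G\sim N\big(0,\frac{a^2n}{4m}I_m\big)$. By (F4), $G$ satisfies all these inequalities with probability at least $e^{-C_2an}$. Also $\mathbb P(|G|<a\sqrt n/4)\le e^{-cm}$, which is smaller when $C_1$ is large. So some point satisfying the inequalities has norm at least $a\sqrt n/4$, and rescaling it gives (19). Note that $|\nu|\ge4\varepsilon\sqrt n$.

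For the program (3), let the $v_i$ with $i\in N$ be the rows of $\Gamma_m$, and let the others be zero. Start at $x=W_m\nu$ and $\mu=\mu^*$. Initially $\dot x=0$, $\dot\mu_N=0$ and $|\dot\mu_B|=|\Sigma_m\nu|\le Ca|\nu|$. The speed is nonincreasing, so

$$|z(t)-z^*|\ge|\nu|(1-Cat).$$

Hence $\mathcal T_\ell(\varepsilon)\ge\mathcal T_0(\varepsilon)\ge c/\varepsilon$. This proves the lower bound when $\ell\le\|\Sigma_m\|$, since then $\ell\le C\varepsilon$.

If $\ell>\|\Sigma_m\|$, add $\frac\ell2|x|^2$ to the cost of (3). Let the $v_i$ be the rows of $U_m$ and of $\Gamma_m\Sigma_m/\ell$. Start at

$$x=-W_m\Sigma_m\nu/\ell,\qquad \mu_B=\delta_B+U_m\nu,\qquad \mu_N=0 .$$

By (19), this state lies in $\mathcal Z$, and its distance from $z^*$ is at least $|\nu|$. Initially $\dot x=0$, $\dot\mu_N=0$ and $|\dot\mu_B|\le|\Sigma_m^2\nu|/\ell\le Ca^2|\nu|/\ell$. The same argument gives $\mathcal T_\ell(\varepsilon)\ge c\ell/\varepsilon^2$.

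**Persistent oscillation.** Let $\varepsilon=o(1/n)$, and suppose that $2\varepsilon\sqrt n|F_{1i}|<\delta_i$ for every $i$. Then

$$\zeta(t)=2\varepsilon\sqrt n\,e^{-\mathrm i\sigma_1t}e_1,\qquad \mu_N=0$$

has $|y_i|<\delta_i$ at all times. It never switches, so it solves (2) for the program (3), and it stays at distance $2\varepsilon\sqrt n$ from $z^*$. Since $\mathbb E|F_{1i}|\le n^{-1/2}$ and $\delta$ is independent of $F$, the supposition fails with probability at most $2\kappa\varepsilon p$, which tends to zero. ∎

## References

[1] K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[2] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica* 46, 2010.

[3] A. Cherukuri, E. Mallada and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters* 87, 2016.

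[4] K. C. Kosaraju, V. Chinde, R. Pasumarthy, A. Kelkar and N. M. Singh, "Stability analysis of constrained optimization dynamics via passivity techniques," arXiv:1708.03212, 2017.

[5] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, *IEEE Trans. Automatic Control* 66, 2021.

[6] T. Nan, G. Iyengar, C. Kroer and S. Das Gupta, "AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games," arXiv:2609.32995, 2026.

[7] D. Richert and J. Cortés, "Robust distributed linear programming," *IEEE Trans. Automatic Control* 60, 2015.

[8] S. Yamashita, T. Hatanaka, J. Yamauchi and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," *Automatica*, 2020.

[9] D. Applegate, O. Hinder, H. Lu and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Mathematical Programming* 201, 2023.

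[10] M. J. Todd, "Probabilistic models for linear programming," *Mathematics of Operations Research* 16, 1991.

[11] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv:2501.00728, 2025.

[12] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugaliae Mathematica* 46, 1989.

[13] A. Charles, D. Yin and C. Rozell, "Distributed sequence memory of multidimensional inputs in recurrent networks," *J. Machine Learning Research* 18, 2017.

[14] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.* 61, 2008.

[15] J. A. Tropp, "A comparison principle for functions of a uniformly random subspace," *Probability Theory and Related Fields* 153, 2012.

[16] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sbornik* 64, 1989.

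[17] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[18] O. Ajanki, L. Erdős and T. Krüger, "Local semicircle law with imprimitive variance matrix," *Electronic Communications in Probability* 19, 2014; arXiv:1311.2016.

[19] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.* 67, 2014; arXiv:1207.0235.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. American Statistical Association* 62, 1967.
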